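# Convergence and cycling of projection algorithms for nonconvex optimal control problems with analytic terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the variational inequalities of box-constrained optimal control problems with a real analytic terminal cost, without any monotonicity assumption. The dynamics are linear and time-invariant or, more generally, consist of decoupled analytic single-input systems in controller form with bounded trajectories. We prove that every such problem satisfies a Łojasiewicz inequality in the geometry of $L^1$. It follows that a thresholded projection algorithm with a non-monotonic step size converges strongly to a Pontryagin extremal from every admissible starting control, at an algebraic or linear rate. No bang-bang or second-order condition is needed. The classical $L^2$ methods do not have this property. For a linear time-invariant system with a polynomial terminal cost and suitable starting controls, the gradient projection and extragradient methods with small non-vanishing step sizes travel around a circle of global minimizers forever. Their iterates do not even converge weakly, although gradient projection converges on every piecewise constant discretization of the same problem.

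**Keywords** Variational inequality problem · Nonconvex optimal control · Łojasiewicz inequality · Extragradient method · Strong convergence

**Mathematics Subject Classification** 47J20 · 49M05 · 49J30 · 65K15 · 90C26

## 1 Introduction

Optimal control is one of the main sources of infinite-dimensional variational inequalities. Given a closed convex subset $C$ of a real Hilbert space $\mathcal H$ and a mapping $A:C\to\mathcal H$, the variational inequality problem is to

$$\text{find } u^*\in C \text{ such that } \langle Au^*,w-u^*\rangle\ge0,\quad\forall w\in C. \tag{VIP}$$

Its solution set is written $\mathrm{VI}(C,A)$. In this paper $\mathcal H=L^2(0,T;\mathbb R^m)$, the set $C$ consists of the controls $u=(u^1,\dots,u^m)$ with values in $[0,1]^m$, and $A$ is the gradient of the cost in the problem

$$\begin{aligned}\text{minimize}\quad&J(u)=\Phi\big(y^1(T),\dots,y^m(T)\big),\quad u\in C,\\ \text{subject to}\quad&x_i^{(d_i)}=f_i(t,y^i)+g_i(t,y^i)\,u^i,\quad y^i=\big(x_i,\dot x_i,\dots,x_i^{(d_i-1)}\big),\end{aligned}\tag{OCP}$$

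where $i=1,\dots,m$ and the initial states are given. The solutions of the (VIP) are then the Pontryagin extremals. This class contains all box-constrained terminal cost problems for linear time-invariant systems (see Corollary 3.1). It also contains nonlinear models such as the controlled pendulum.

The basic methods for the (VIP) are instances of the scheme

$$w_n=P_C(u_n-\gamma_nAu_n),\qquad u_{n+1}=P_C(u_n-\chi_nAw_n).\tag{1.1}$$

The choice $\gamma_n=0$ gives gradient projection, and $\gamma_n=\chi_n$ gives the extragradient method of Korpelevich [1]. Tan, Li and Qin [2] proved strong convergence of an inertial projection and contraction method with a steepest descent correction for pseudomonotone mappings. They tested it on two instances of the (OCP), one with a linear and one with a quadratic terminal cost. Related strong convergence results for control problems also assume convexity or pseudomonotonicity; see, e.g., [3–5]. However, a gradient is pseudomonotone only when the cost is pseudoconvex, which excludes every problem with a non-optimal extremal. For general costs, the classical theory describes accumulation points, if necessary among relaxed controls [6,7], and does not give convergence of the iterates.

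In finite dimensions, analyticity can take the place of convexity. The Łojasiewicz inequality [8] forces the whole sequence generated by gradient projection and related methods to converge [9–12]. The same argument works in Hilbert spaces when the inequality holds and the iterates are precompact [13]. There the inequality usually rests on a Fredholm property of the Hessian [14], and it can fail otherwise [15]. Scagliotti [16] established it for analytic control-linear systems with a terminal cost, a quadratic control penalty and no constraints. The (OCP) has no such penalty. This leaves two questions. Does the scheme (1.1) converge when the data of the (OCP) are analytic? If not, is there a comparably simple method that does?

We answer the first question negatively and the second positively. Under Conditions (C1)–(C3) below (analytic data, $g_i>0$ and bounded trajectories), we prove that (1) the cost satisfies a Łojasiewicz inequality in which stationarity is measured in $L^\infty$, the dual of $L^1$; and (2) a thresholded projection algorithm, which needs one gradient per iteration and no Lipschitz constant, converges strongly from every admissible starting control. We also prove that (3) for a linear time-invariant system with a polynomial terminal cost and suitable starting controls, the scheme (1.1) with small non-vanishing steps has a whole circle of cluster points. We are not aware of an earlier global convergence theorem for the iterates on this class, or of such a counterexample.

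Section 2 contains notation and two lemmas. The inequality and the convergence theorem are proved in Sect. 3. Section 4 gives the counterexample and shows that the inequality does not extend to running costs. Section 5 concludes the paper.

## 2 Preliminaries

The norm of $\mathcal H$ is $\|\cdot\|$. We also write $\|u\|_1=\sum_i\int_0^T|u^i|\,\mathrm dt$ and $\|u\|_\infty=\max_i\operatorname{ess\,sup}|u^i|$. Note that $\|u-w\|^2\le\|u-w\|_1$ for $u,w\in C$. The metric projection $P_C$ applies $\Pi(a)=\min\{1,\max\{0,a\}\}$ pointwise to each component. A function is called *bang-bang* if it is a step function with values in $\{0,1\}$.

**Lemma 2.1** [8] *Let $F$ be real analytic near a compact set $\Sigma\subset\mathbb R^k$ and let $c\in\mathbb R$. There are $\theta\in[1/2,1)$, $\Lambda>0$ and $\eta\in(0,1)$ such that*
$$|F(\tau)-c|^\theta\le\Lambda|\nabla F(\tau)|\quad\text{whenever }\tau\in\Sigma\text{ and }|F(\tau)-c|\le\eta.$$

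This form follows from the usual local inequality by taking a finite cover of $\Sigma\cap F^{-1}(c)$. The next lemma is a disconjugacy result of the type used by Sussmann [17]. We include a proof.

**Lemma 2.2** *For every integer $d\ge1$ and every $K>0$ there is $\ell>0$ with the following property. On a compact interval $I$ of length at most $\ell$, consider the system*
$$\dot\phi_j=\phi_{j+1}+\sum_{k\le j}a_{jk}(t)\phi_k,\quad j=1,\dots,d,\qquad\phi_{d+1}=0,\tag{2.1}$$
*where the $a_{jk}$ are measurable and $|a_{jk}|\le K$. Then*

(i) *there is a solution $\omega$ with $1/2\le\omega_1\le3/2$ on $I$;*

(ii) *the first component of a nonzero solution has at most $d-1$ zeros in $I$.*

*Proof* Let $\omega$ start from $e_1=(1,0,\dots,0)$. For small $\ell$, Gronwall's inequality gives $|\omega-e_1|\le1/2$, which proves (i).

We prove (ii) by induction, the case $d=1$ being clear. Let $d\ge2$, and put $\zeta=\phi_1/\omega_1$ and $\psi=\phi-\zeta\omega$. Then $\psi_1=0$, $\dot\zeta=\psi_2/\omega_1$, and
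$$\dot\psi_j=\psi_{j+1}+\sum_{2\le k\le j}a_{jk}\psi_k-\frac{\omega_j}{\omega_1}\psi_2,\quad j=2,\dots,d.$$
This is a system of the form (2.1) of order $d-1$, with coefficients bounded by $K+1$. Suppose that $\phi_1$ has $d$ zeros. Since $\zeta$ is continuously differentiable, Rolle's theorem gives $d-1$ zeros of $\psi_2$. For small $\ell$, the induction hypothesis yields $\psi=0$. Hence $\zeta$ is constant, so $\zeta=0$ and $\phi=0$. □

## 3 Main results

Throughout this section the data of the (OCP) are subject to the following conditions.

- (C1) The functions $f_i$ and $g_i$ are real analytic on $\mathbb R\times\mathbb R^{d_i}$, and $g_i>0$.
- (C2) The trajectories of all controls in $C$ exist on $[0,T]$ and lie in a common bounded set.
- (C3) The terminal cost $\Phi$ is real analytic.

When only one subsystem is involved, we drop the index $i$. Its adjoint state $\lambda=(\lambda_1,\dots,\lambda_d)$ solves
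$$-\dot\lambda_j=\lambda_{j-1}+c_j\lambda_d,\qquad c_j=\partial_{y_j}f+u\,\partial_{y_j}g,\qquad j=1,\dots,d,\tag{3.1}$$
with $\lambda_0=0$ and $\lambda(T)=\nabla_{y^i}\Phi$, evaluated at the terminal state. The corresponding component of the gradient is the continuous function $(Au)^i=g\lambda_d$. The coefficients $c_j$ are bounded uniformly over $C$, and the substitution
$$\phi_j=(-1)^{j-1}\lambda_{d+1-j}\tag{3.2}$$
turns (3.1) into a system of the form (2.1) with $\phi_1=\lambda_d$.

The states and adjoint states are uniformly bounded, and their equations are affine in $u$. Gronwall's inequality therefore gives $L>0$ such that, for $u,w\in C$,
$$\|Au-Aw\|_\infty\le L\|u-w\|_1,\qquad|J(w)-J(u)-\langle Au,w-u\rangle|\le\frac L2\|w-u\|_1^2.\tag{3.3}$$

We define the *residual* $R(u)$ as the least $\rho\ge0$ such that, for every $i$,
$$u^i=0\ \text{ a.e. on }\{(Au)^i>\rho\},\qquad u^i=1\ \text{ a.e. on }\{(Au)^i<-\rho\}.$$
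Then $R(u)=0$ if and only if $u\in\mathrm{VI}(C,A)$, and
$$\langle Au,w-u\rangle\ge-R(u)\|w-u\|_1,\quad\forall w\in C.\tag{3.4}$$

Let $S(a)=\operatorname{sign}(a)\max\{|a|-1,0\}$, applied pointwise to each component. Our method is the following.

---

**Algorithm 3.1** Thresholded projection algorithm for (OCP)

**Initialization:** Choose $u_1\in C$, $\chi_1>0$, $\mu\in(0,1)$ and a summable sequence $\xi_n\ge0$.

**Iterative Steps:** Given $u_n$ and $\chi_n$, proceed as follows.

**Step 1.** Compute $Au_n$. If $R(u_n)=0$, stop.

**Step 2.** Set
$$u_{n+1}=P_C\big(u_n-S(Au_n/\rho_n)\big),$$
where $\rho_n>0$ is determined by the scalar equation $\|u_{n+1}-u_n\|_1=\chi_n\rho_n$.

**Step 3.** Put $\Delta_n=\|u_{n+1}-u_n\|_1$ and $D_n=J(u_{n+1})-J(u_n)-\langle Au_n,u_{n+1}-u_n\rangle$, and set
$$\chi_{n+1}=\begin{cases}\min\{\mu\Delta_n^2/D_n,\ \chi_n+\xi_n\},&\text{if }D_n>0;\\ \chi_n+\xi_n,&\text{otherwise.}\end{cases}\tag{3.5}$$

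---

**Remark 3.1** Finding $\rho_n$ involves only pointwise operations and integration, and no further solution of a differential equation. The idea of changing the control only where the gradient is large comes from strong variation methods [6]; see also [18]. The rule (3.5) adapts the non-monotonic step size of Liu and Yang [19], which is also used in [2].

**Lemma 3.1** *Under Conditions (C1)–(C3), Algorithm 3.1 is well defined. If it does not stop, then $\{\chi_n\}$ converges to a positive number.*

*Proof* The function $\rho\mapsto\|P_C(u_n-S(Au_n/\rho))-u_n\|_1$ is continuous and nonincreasing on $(0,\infty)$, and it is positive for $\rho<R(u_n)$. So it meets the line $\chi_n\rho$ exactly once. By (3.3) and (3.5),
$$\min\{2\mu/L,\chi_n\}\le\chi_{n+1}\le\chi_n+\xi_n.$$
Thus $\chi_n\ge\min\{2\mu/L,\chi_1\}$, and $\chi_n+\sum_{k\ge n}\xi_k$ is nonincreasing. The conclusion follows. □

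The following is a version of the bang-bang theorem with a bound on the number of switchings; compare [17].

**Lemma 3.2** *Under Conditions (C1) and (C2), there is an integer $N_0$ with the following property. For every $u\in C$, every $i$ and every $[t_0,t_1]\subset[0,T]$, the restriction of $u^i$ to $[t_0,t_1]$ can be replaced by a bang-bang function with at most $N_0$ switchings, without changing $y^i(t_1)$.*

*Proof* Minimize $\int_{t_0}^{t_1}x\,\mathrm dt$ over the controls with values in $[0,1]$ that steer $y(t_0)$ to $y(t_1)$. The trajectories are equi-Lipschitz and the equation is affine in the control, so weak convergence of controls implies uniform convergence of trajectories. Hence a minimizer $w$ exists.

By Pontryagin's maximum principle, there is a nonzero $(\lambda_0,\dots,\lambda_d)$, with $\lambda_0$ constant, that satisfies (3.1) along $w$ and is such that $w(t)$ minimizes $a\mapsto g\lambda_d(t)a$ on $[0,1]$ for a.e. $t$. The substitution (3.2), now for $j=1,\dots,d+1$, gives a system (2.1) of order $d+1$. By Lemma 2.2, $\lambda_d$ has at most $d\lceil T/\ell\rceil$ zeros. Since $g>0$, the control $w$ is bang-bang and switches only at these zeros. □

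**Theorem 3.1** *Let Conditions (C1)–(C3) hold and let $c\in\mathbb R$. There are $\theta\in[1/2,1)$, $\Lambda>0$ and $\eta>0$ such that*
$$|J(u)-c|^\theta\le\Lambda R(u)\quad\text{for all }u\in C\text{ with }|J(u)-c|\le\eta.\tag{3.6}$$
*In particular, $J$ takes finitely many values on $\mathrm{VI}(C,A)$.*

*Proof* Fix $u\in C$ and put $\rho=R(u)$. We replace $u$ by a bang-bang control of the same cost whose switching times are almost stationary. All constants below are independent of $u$. Let $g_0>0$ be a lower bound for the $g_i$ along all trajectories.

**Claim 1.** For each subsystem there is a union $E$ of boundedly many closed intervals, some possibly points, such that
$$|\lambda_d|\le3\rho/g_0\ \text{ on }E,\qquad|(Au)^i|>\rho\ \text{ on }[0,T]\setminus E.\tag{3.7}$$

Divide $[0,T]$ into $\lceil T/\ell\rceil$ closed intervals $I$ of length at most $\ell$. On each of them, take $\omega$ from Lemma 2.2 for the adjoint system of $u$, and put
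$$E_I=\{t\in I:|\lambda_d(t)|\le2\rho\,\omega_1(t)/g_0\}.$$
The functions $\lambda_d\pm2\rho\omega_1/g_0$ are first components of solutions of (2.1). If one of them vanishes identically, then $E_I=I$. Otherwise each has at most $d-1$ zeros, so $E_I$ has at most $2d$ components. Since $1/2\le\omega_1\le3/2$, the set $E=\bigcup_IE_I$ satisfies (3.7).

**Claim 2.** There are constants $N$ and $M_0$ and a bang-bang control $\tilde u\in C$ with at most $N$ switchings such that $J(\tilde u)=J(u)$ and $|(A\tilde u)^i|\le M_0\rho$ at every switching time of $\tilde u^i$.

By (3.7) and the definition of $R(u)$, the function $u^i$ is a.e. equal to $0$ or a.e. equal to $1$ on each component of $[0,T]\setminus E$. Keep it there, and apply Lemma 3.2 on each component of $E$. Doing this for every subsystem gives a bang-bang control $\tilde u$ with boundedly many switchings, all of them in the respective sets $E$.

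The subsystems are decoupled, so the trajectory of each one is unchanged outside its set $E$ and at time $T$. Hence $J(\tilde u)=J(u)$, $\tilde\lambda(T)=\lambda(T)$, and $\tilde c_j=c_j$ a.e. outside $E$. The difference $e=\tilde\lambda-\lambda$ satisfies, with $e_0=0$,
$$-\dot e_j=e_{j-1}+\tilde c_je_d+(\tilde c_j-c_j)\lambda_d,\qquad e(T)=0.$$
The last term vanishes outside $E$, and it is $O(\rho)$ on $E$ by (3.7). Gronwall's inequality gives $e=O(\rho)$ on $[0,T]$. Therefore $\tilde\lambda_d=O(\rho)$ on $E$, which proves the claim.

**Claim 3.** Inequality (3.6) holds.

A bang-bang control is determined by its switching times and its *pattern*, that is, the initial value and the number of switchings of each component. There are finitely many patterns with at most $N$ switchings. For each pattern, the vector $\tau=(\tau_{ij})$ of ordered switching times ranges over a compact product of simplices. The cost $F(\tau)$ is obtained by composing $\Phi$ with flows of analytic differential equations, so it extends analytically to a neighborhood of this compact set.

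Let $\tau$ list the actual switching times of $\tilde u$. Within each component they are distinct and lie in $(0,T)$. By (3.3) and the continuity of $A\tilde u$ in time,
$$\frac{\partial F}{\partial\tau_{ij}}(\tau)=\pm(A\tilde u)^i(\tau_{ij}).$$
Claim 2 now gives $F(\tau)=J(u)$ and $|\nabla F(\tau)|\le\sqrt N M_0\rho$. Apply Lemma 2.1 to each pattern, and take the largest $\theta$, the largest $\Lambda$ and the smallest $\eta$. For a pattern without switchings, choose $\eta$ so that $|F-c|\le\eta$ forces $F=c$. This proves (3.6).

Finally, (3.6) shows that every $c$ has a punctured neighborhood containing no value of $J$ on $\mathrm{VI}(C,A)$. Since $J(C)$ is bounded, there are finitely many such values. □

We now combine Theorem 3.1 with the finite-length argument of [10,11], carried out in the norm $\|\cdot\|_1$.

**Theorem 3.2** *Let Conditions (C1)–(C3) hold. For every $u_1\in C$, Algorithm 3.1 either stops at a point of $\mathrm{VI}(C,A)$, or it generates a sequence with $\sum_n\|u_{n+1}-u_n\|_1<\infty$ that converges in norm to some $u^*\in\mathrm{VI}(C,A)$. In the second case, let $\theta$ be the exponent in (3.6) for $c=J(u^*)$. Then*
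$$\|u_n-u^*\|^2\le\|u_n-u^*\|_1=\begin{cases}O(q^n)\text{ for some }q\in(0,1),&\text{if }\theta=1/2;\\ O\big(n^{-(1-\theta)/(2\theta-1)}\big),&\text{if }\theta>1/2.\end{cases}$$

*Proof* Suppose that the algorithm does not stop, so that $\Delta_n>0$ for all $n$.

**Claim 1.** There are $a,b>0$ such that, for all large $n$,
$$J(u_n)-J(u_{n+1})\ge a\Delta_n^2,\qquad R(u_{n+1})\le b\Delta_n.\tag{3.8}$$

Step 2 changes $u_n^i$ only where $|(Au_n)^i|>\rho_n$, and the change has the sign opposite to $(Au_n)^i$. Thus
$$\langle Au_n,u_{n+1}-u_n\rangle\le-\rho_n\Delta_n=-\Delta_n^2/\chi_n.$$
By (3.5), $D_n\le\mu\Delta_n^2/\chi_{n+1}$. Hence
$$J(u_n)-J(u_{n+1})\ge\Big(\frac1{\chi_n}-\frac\mu{\chi_{n+1}}\Big)\Delta_n^2,$$
and the bracket has a positive limit by Lemma 3.1.

If $(Au_{n+1})^i(t)>2\rho_n+L\Delta_n$, then $(Au_n)^i(t)>2\rho_n$ by (3.3), so $u_{n+1}^i(t)=0$. The negative case is symmetric. Therefore $R(u_{n+1})\le(2/\chi_n+L)\Delta_n$.

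**Claim 2.** The series $\sum_n\Delta_n$ converges.

The sequence $J(u_n)$ is bounded and eventually strictly decreasing. Let $c$ be its limit and put $G_n=J(u_n)-c$. For large $n$, we have $0<G_n\le1$, and (3.6) and (3.8) give $G_n^\theta\le\Lambda b\Delta_{n-1}$. By concavity,
$$G_n^{1-\theta}-G_{n+1}^{1-\theta}\ge(1-\theta)G_n^{-\theta}(G_n-G_{n+1})\ge\frac{\Delta_n^2}{M_1\Delta_{n-1}},$$
where $M_1=\Lambda b/((1-\theta)a)$. The arithmetic-geometric mean inequality yields
$$2\Delta_n\le\Delta_{n-1}+M_1\big(G_n^{1-\theta}-G_{n+1}^{1-\theta}\big).$$
Summing, and using $a\Delta_{n-1}^2\le G_{n-1}$ and $\theta\ge1/2$, we obtain
$$\sum_{k\ge n}\Delta_k\le\Delta_{n-1}+M_1G_n^{1-\theta}\le M_2G_{n-1}^{1-\theta}\tag{3.9}$$
for some $M_2>0$.

**Claim 3.** The sequence converges in norm to a point of $\mathrm{VI}(C,A)$.

By Claim 2, it converges in $L^1$, and hence in $\mathcal H$, to some $u^*\in C$. By (3.3), $Au_n\to Au^*$ uniformly and $J(u^*)=c$. Since $R(u_n)\to0$, passing to the limit in (3.4) shows that $u^*\in\mathrm{VI}(C,A)$.

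**Claim 4.** The stated rates hold.

From (3.6) and (3.8), $G_{n+1}^{2\theta}\le M_3(G_n-G_{n+1})$ for large $n$ and some $M_3>0$. If $\theta=1/2$, then $G_n$ decays geometrically. Otherwise put $\nu=2\theta-1$. If $G_n\le2G_{n+1}$, then
$$G_{n+1}^{-\nu}-G_n^{-\nu}\ge\nu G_n^{-2\theta}(G_n-G_{n+1})\ge\frac{\nu}{4M_3}.$$
If $G_n>2G_{n+1}$, the same difference is at least $2^\nu-1$. Hence $G_n=O(n^{-1/\nu})$. In both cases (3.9) completes the proof. □

For linear time-invariant systems, neither a special form nor controllability is required.

**Corollary 3.1** *Theorems 3.1 and 3.2 hold for $J(u)=\Psi(y(T))$, where $\Psi$ is real analytic and*
$$\dot y=\mathsf My+b_0+\sum_{i=1}^mb_iu^i,\qquad y(0)=y_0,$$
*with an arbitrary constant matrix $\mathsf M\in\mathbb R^{d\times d}$ and constant vectors $b_i$.*

*Proof* Write $\mathrm D=\mathrm d/\mathrm dt$, and let $x_i$ solve the scalar equation $\det(\mathrm DI-\mathsf M)x_i=u^i$ with zero initial data. The function $\operatorname{adj}(\mathrm DI-\mathsf M)b_ix_i$ solves $\dot y=\mathsf My+b_iu^i$ with $y(0)=0$, and it depends linearly on $(x_i,\dots,x_i^{(d-1)})$. By superposition, $y(T)$ is an affine function of the terminal states of these scalar equations. So the problem is an instance of the (OCP) satisfying (C1)–(C3). □

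**Remark 3.2** We compare these results with earlier work.

- Other boxes reduce to $[0,1]^m$ by an affine change of the controls. Corollary 3.1 therefore covers the control systems in [2, Examples 4.4 and 4.5] with any analytic terminal cost.
- Unlike [2–5], Theorem 3.2 needs no convexity or pseudomonotonicity. Unlike [16], it needs no control penalty and allows constraints. In exchange, it uses the structure of the (OCP), and its limit is an extremal that need not be a minimizer.
- Reduction to switching times is classical near a regular bang-bang extremal [20], and Łojasiewicz inequalities in metric spaces are studied in [21]. The reduction in Theorem 3.1 applies to every admissible control. Extremals may be non-isolated, and switching functions may have multiple zeros or vanish identically.

## 4 Examples

This section shows that the conclusion of Theorem 3.2 is false for the scheme (1.1), and that Theorem 3.1 is false for running costs.

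**Example 4.1** Let $T=1$ and $m=5$. Consider three double integrators and two single integrators,
$$\ddot x_i=u^i\quad(i=1,2,3),\qquad\dot x_i=4u^i-2\quad(i=4,5),$$
with zero initial data. On the space of terminal states, use the coordinates
$$s^i=\dot x_i(1),\qquad\delta^i=x_i(1)-\tfrac12\dot x_i(1)^2\quad(i=1,2,3),\qquad z=(x_4(1),x_5(1)).$$
Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors with sum zero, and let $^\perp$ denote rotation by $\pi/2$. For $0<\varepsilon\le1/100$, put
$$\beta_i(z)=1+(1+\langle b_i,z\rangle)^{16},\qquad\psi_i(z)=1-\varepsilon\langle b_i^\perp,z\rangle.$$
The terminal cost is the polynomial
$$\Phi=\frac14\big(|z|^2-1\big)^2+\sum_{i=1}^3\Big[\beta_i(z)\,\delta^i+\frac13\psi_i(z)(s^i)^3\Big].\tag{4.1}$$

We regard controls as functions of the remaining time $r=1-t$. For a scalar control $u$, write
$$s(u)=\int_0^1u\,\mathrm dr,\qquad\delta(u)=\int_0^1ru\,\mathrm dr-\tfrac12s(u)^2.$$
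Then $s^i=s(u^i)$ and $\delta^i=\delta(u^i)$. For $p\in[0,1]$, a direct computation gives
$$\int_0^1|r-p|\,|u-\mathbf 1_{(0,p]}|\,\mathrm dr=\delta(u)+\tfrac12(s(u)-p)^2.\tag{4.2}$$
Taking $p=s(u)$ shows that $\delta(u)\ge0$, so $J\ge0$ on $C$. The controls with $u^1=u^2=u^3=0$, with $u^4,u^5$ constant and with $|z|=1$ form a circle $\mathcal S$ of global minimizers.

The gradient is given by
$$(Au)^i(r)=\beta_i(z)(r-p^i),\qquad p^i=s^i-\frac{\psi_i(z)}{\beta_i(z)}(s^i)^2\qquad(i=1,2,3),\tag{4.3}$$
$$\big((Au)^4,(Au)^5\big)=4\big[(|z|^2-1)z+E\big],\qquad E=\sum_{i=1}^3\Big[\delta^i\nabla\beta_i(z)-\frac\varepsilon3(s^i)^3b_i^\perp\Big].\tag{4.4}$$

The idea of the construction is as follows. The function $\delta$ vanishes on every control $\mathbf 1_{(0,s]}$, so $\beta_i$ does not affect the cost of such a control. It does affect how fast an $L^2$ method can move the switching point. The slowest of the three switching points exerts the largest force on $z$, and the $\beta_i$ are chosen so that this force always points counterclockwise.

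Two lemmas make this precise. The first bounds the speed of a switching point by comparison with the profiles
$$U_{q,w}(r)=\Pi\Big(\frac{r^{-1}-q}{w}\Big),\qquad q\ge1,\quad0<w\le6.$$
Such a profile equals $1$ for $r\le1/(q+w)$ and $0$ for $r\ge1/q$. Integrating over its level sets gives, uniformly in $w$,
$$s(U_{q,w})=\int_0^1\frac{\mathrm d\zeta}{q+\zeta w}=\frac1q-\frac w{2q^2}+O(q^{-3}).\tag{4.5}$$

**Lemma 4.1** *For every $\kappa_0\in(0,2]$ there is $q_*\ge6$ with the following property. Let $q\ge q_*$, $\kappa\in[\kappa_0,2]$ and $h\in(0,1]$. Let $u$ take values in $[0,1]$, with $s=s(u)\le1/4$, and put $u^+=\Pi(u-h(r-p))$.*

(i) *If $u\le U_{q,\kappa}$ and $s-p\ge\kappa s^2$, then $u^+\le U_{q_+,\kappa}$, where $q_+^3=q^3+h\kappa^2$.*

(ii) *If $u\ge U_{q,3\kappa}$ and $s-p\le\kappa s^2$, then $u^+\ge U_{q_+,3\kappa}$, where $q_+^3=q^3+28h\kappa^2$.*

*Proof* We use that $s\mapsto s-\kappa s^2$ is increasing on $[0,1/4]$.

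(i) By (4.5), $p\le q^{-1}-\frac32\kappa q^{-2}+O(q^{-3})$. Also $q_+-q\le h\kappa^2/(3q^2)$. For $r\le1/(q_++\kappa)$ there is nothing to prove. For larger $r$, we have $r\ge q^{-1}-\kappa q^{-2}+O(q^{-3})$. If $q_*$ is large, it follows that
$$h(r-p)\ge\frac{h\kappa}{3q^2}\ge\frac{q_+-q}{\kappa}\ge U_{q,\kappa}(r)-U_{q_+,\kappa}(r).$$
Thus $u-h(r-p)\le U_{q_+,\kappa}$, and we apply $\Pi$.

(ii) By (4.5), $p\ge q^{-1}-\frac52\kappa q^{-2}+O(q^{-3})\ge1/(q+3\kappa)$ if $q_*$ is large. Hence $u^+=1$ for $r\le1/(q+3\kappa)$. For $r\ge1/q$ there is nothing to prove. Between these points $r-p\le3\kappa/q^2$, so
$$u-h(r-p)\ge\frac{r^{-1}-(q+9h\kappa^2q^{-2})}{3\kappa}.$$
It remains to note that $(q+9h\kappa^2q^{-2})^3\le q^3+28h\kappa^2$ for large $q$. □

The second lemma keeps the transition layer thin.

**Lemma 4.2** *Let $u$ take values in $[0,1]$, let $h\in[0,1]$ and $0\le p\le s=s(u)$, and put $u^+=\Pi(u-h(r-p))$. Then*
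$$\delta(u^+)\le\delta(u)-\frac h6\,\delta(u)^{3/2}+5h(s-p)^3.$$

*Proof* We may assume $h>0$. Put $v=u-u^+$ and $e=|u-\mathbf 1_{(0,p]}|$. Then $(r-p)v\ge0$ and
$$|v|=\min\{e,h|r-p|\}\ge h|r-p|e.$$
Define $\rho\ge0$ by $h\rho^3=\int|r-p||v|\,\mathrm dr$. If $\rho=0$, then $e=0$ and the claim is trivial. Otherwise, splitting the integrals at $|r-p|=\rho$ and using (4.2), we get
$$\int|v|\,\mathrm dr\le2h\rho^2,\qquad\delta(u)\le\int|r-p|e\,\mathrm dr\le2\rho^2.$$
The functional $\delta$ is concave with gradient $r-s$. Therefore
$$\delta(u^+)-\delta(u)\le-\int(r-s)v\,\mathrm dr\le-h\rho^3+2h(s-p)\rho^2\le-\frac h2\rho^3+5h(s-p)^3.$$
Since $\rho^3\ge(\delta(u)/2)^{3/2}\ge\delta(u)^{3/2}/3$, the lemma follows. □

**Theorem 4.1** *There are $\varepsilon,\bar\chi,\bar a>0$ such that the following holds in Example 4.1. Let $0<a\le\bar a$, and let $u_0\in C$ satisfy*
$$\mathbf 1_{(0,a]}\le u_0^i\le\mathbf 1_{(0,2a]}\quad(i=1,2,3),\qquad u_0^4\equiv\tfrac34,\quad u_0^5\equiv\tfrac12.$$
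*Let $\{u_n\}$ be generated by (1.1), with $0\le\gamma_n\le\chi_n\le\bar\chi$ and $\inf_n\chi_n>0$. Then $\operatorname{dist}(u_n,\mathcal S)\to0$, and every point of $\mathcal S$ is a strong cluster point of $\{u_n\}$. In particular, $\{u_n\}$ does not converge weakly.*

*Proof* Put
$$\mathcal D=\{z:1/2\le|z|\le3/2\},\quad B=1+(5/2)^{16},\quad\kappa_0=\frac1{2B},\quad M=1000B^2.$$
On $\mathcal D$ we have $1\le\beta_i\le B$ and $|\psi_i-1|\le0.02$. Fix $\varepsilon\in(0,1/100]$ so small that
$$0.9\le\frac{\beta_i(z')}{\beta_i(z)}\le1.1\quad\text{if }z,z'\in\mathcal D\text{ and }|z-z'|\le66B^2\varepsilon\log M.\tag{4.6}$$
The numbers $\bar\chi$ and $\bar a$ will be chosen small in Claim 1, depending only on $B$.

The quantities $s_n^i,\delta_n^i,p_n^i,z_n,E_n$ belong to $u_n$, and the same symbols with a bar belong to $w_n$. Put $\tau_n=\sum_{k<n}\chi_k$, which is comparable to $n$. By (4.3), for $i=1,2,3$,
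$$u_{n+1}^i=\Pi\big(u_n^i-h_n^i(r-\bar p_n^i)\big),\qquad h_n^i=\chi_n\beta_i(\bar z_n).$$
We omit the superscript $i$ when it is fixed.

**Claim 1.** For all $n$, the controls $u_n^4,u_n^5$ are constant in time, $d_n:=\big||z_n|-1\big|\le1/4$, and
$$U_{Q_n,6}\le u_n^i\le U_{q_n,\kappa_0},\qquad q_n^3=\frac1{27a^3}+\kappa_0^2\sum_{k<n}h_k,\quad Q_n^3=\frac1{a^3}+112\sum_{k<n}h_k.\tag{4.7}$$
Moreover, $\bar z_n\in\mathcal D$, $d_n\to0$, $\bar z_n-z_n\to0$, and
$$0.9\,s_n^2\le\beta_i(\bar z_n)(s_n-\bar p_n)\le1.1\,s_n^2.\tag{4.8}$$

The first three assertions hold for $n=0$ if $\bar a$ is small. Assume that they hold at step $n$. From (4.7), $Q_n\le8Bq_n$ and $s_n\ge1/(2Q_n)$. Hence
$$s_n\le1/q_n\le\min\{3a,\,16Bs_n\}.$$
Since $0\le p_n\le s_n$, both $u_n^i$ and $w_n^i$ vanish for $r>1/q_n$. Elsewhere they differ by at most $\bar\chi B/q_n$. For small $\bar\chi$, this gives
$$|\bar s_n-s_n|\le256\bar\chi B^3s_n^2\le\frac{s_n^2}{100B}.\tag{4.9}$$

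By (4.4), we have
$$\begin{aligned}\bar z_n&=z_n-16\gamma_n\big[(|z_n|^2-1)z_n+E_n\big],\\ z_{n+1}&=z_n-16\chi_n\big[(|\bar z_n|^2-1)\bar z_n+\bar E_n\big],\end{aligned}\tag{4.10}$$
provided the right-hand sides lie in $[-2,2]^2$, in which case the projection is inactive. The following estimates verify this.

The support bounds give $E_n=O(\max_i(q_n^i)^{-2})=O(a^2)$. Thus
$$|\bar z_n-z_n|\le16\chi_n(3d_n+|E_n|),$$
so $\bar z_n\in\mathcal D$ for small $\bar\chi$, and $\bar E_n$ obeys the same bound as $E_n$. It follows that
$$z_{n+1}=\big(1-16\chi_n(|z_n|^2-1)\big)z_n+O\big(\chi_n^2d_n+\chi_n(|E_n|+|\bar E_n|)\big).$$
The modulus of the first term differs from $1$ by
$$d_n\big(1-16\chi_n|z_n|(|z_n|+1)\big)\le(1-16\chi_n)d_n.$$
For small $\bar\chi$ and a constant $M_4$ depending only on $B$, we obtain
$$d_{n+1}\le(1-8\chi_n)d_n+M_4\chi_n\max_i(q_n^i)^{-2}.\tag{4.11}$$
Hence $d_{n+1}\le1/4$ if $\bar a$ is small.

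Next,
$$\beta_i(\bar z_n)(s_n-\bar p_n)=\beta_i(\bar z_n)(s_n-\bar s_n)+\psi_i(\bar z_n)\bar s_n^2,$$
and (4.9) yields (4.8). In particular, $\kappa_0s_n^2\le s_n-\bar p_n\le2s_n^2$. We may assume $\bar\chi B\le1$ and $3\bar a\le1/q_*$. Lemma 4.1(i) with $\kappa=\kappa_0$ and Lemma 4.1(ii) with $\kappa=2$ then give (4.7) at step $n+1$. This completes the induction.

Since $\tau_n\le\sum_{k<n}h_k\le B\tau_n$, we have $q_n,Q_n\to\infty$ and, for large $n$,
$$s_n^3\le4B^2/\tau_n,\qquad Q_n^3\le113B\tau_n.\tag{4.12}$$
Now (4.11) gives $d_n\to0$, and then $\bar z_n-z_n\to0$.

**Claim 2.** We have $\delta_n=O(n^{-4/3})$ and $\bar\delta_n=O(n^{-4/3})$.

By (4.8) and (4.12), $(s_n-\bar p_n)^3=O(n^{-2})$. Apply Lemma 4.2 together with the inequality $x^{3/2}\ge n^{-2/3}x-n^{-2}$ for $x\ge0$. With $c_0=\inf_k\chi_k/6$, this gives
$$\delta_{n+1}\le(1-c_0n^{-2/3})\delta_n+O(n^{-2}).$$
For large $n$, the numbers $X_n=n^{4/3}\delta_n$ therefore satisfy
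$$X_{n+1}\le\big(1-\tfrac12c_0n^{-2/3}\big)X_n+O(n^{-2/3}),$$
so they are bounded. Lemma 4.2 applied to the first step of (1.1) gives $\bar\delta_n\le\delta_n+O(n^{-2})$.

**Claim 3.** The polar angles $\alpha_n$ of $z_n$ can be chosen so that
$$\alpha_{n+1}-\alpha_n=\frac{16\varepsilon\chi_n}{3\tau_n}\Big(\sum_{i=1}^3\tau_n(s_n^i)^3\langle b_i,z_n\rangle+o(1)\Big).\tag{4.13}$$

Since $z_{n+1}-z_n\to0$, we may choose the angles with $\alpha_{n+1}-\alpha_n\to0$. Claim 2 and (4.12) give $E_n=O(1/n)$. By (4.10), $\langle\bar z_n,z_n^\perp\rangle=O(1/n)$. Since $|\bar z_n|\to1$, (4.10) and Claim 2 yield
$$|z_n||z_{n+1}|\sin(\alpha_{n+1}-\alpha_n)=\langle z_{n+1},z_n^\perp\rangle=\frac{16\varepsilon\chi_n}3\sum_{i=1}^3(\bar s_n^i)^3\langle b_i,z_n\rangle+o(1/n).$$
Now (4.13) follows from (4.9), (4.12) and $|z_n|\to1$.

**Claim 4.** For $i=1,2,3$ and all large $n$,
$$\frac1{50}\beta_i(z_n)\le\tau_n(s_n^i)^3\le2\beta_i(z_n).\tag{4.14}$$

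Let $n'$ be the largest index with $\tau_{n'}\le\tau_n/M$. As $n\to\infty$, we have $n'\to\infty$ and $\sum_{k=n'}^{n-1}\chi_k/\tau_k\to\log M$. By (4.12) and (4.13), $|\alpha_{k+1}-\alpha_k|\le65B^2\varepsilon\chi_k/\tau_k$ for large $k$. Together with Claim 1, this shows that
$$|\bar z_k-z_n|\le66B^2\varepsilon\log M,\qquad n'\le k<n,$$
when $n$ is large. Put $\beta=\beta_i(z_n)$. For these $k$, (4.6) and (4.8) give
$$0.9\beta\chi_k\le h_k\le1.1\beta\chi_k,\qquad\frac{0.8}\beta s_k^2\le s_k-\bar p_k\le\frac{1.25}\beta s_k^2.$$

We restart the comparison at step $n'$. By (4.7), for large $n$,
$$U_{2Q_{n'},\,3.75/\beta}\le u_{n'}^i\le U_{q_{n'}/2,\,0.8/\beta},\qquad q_{n'}/2\ge q_*.$$
Repeated use of Lemma 4.1(i) with $\kappa=0.8/\beta$ gives
$$s_n^{-3}\ge0.9\cdot0.8^2\,\frac{\tau_n-\tau_{n'}}\beta\ge\frac{\tau_n}{2\beta}.$$
Repeated use of Lemma 4.1(ii) with $\kappa=1.25/\beta$ gives $s_n\ge1/(Q+4)$, where, by (4.12),
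$$Q^3\le8Q_{n'}^3+28\cdot1.1\cdot1.25^2\,\frac{\tau_n}\beta\le\frac{904B\tau_n}M+48.125\,\frac{\tau_n}\beta\le49.1\,\frac{\tau_n}\beta.$$
Since $Q\to\infty$, we get $s_n^{-3}\le50\tau_n/\beta$ for large $n$. This proves (4.14).

**Claim 5.** We have $\alpha_n\to+\infty$.

By (4.14), for large $n$ the sum in (4.13) is at least $\Gamma(z_n)$, where
$$\Gamma(z)=\sum_{i=1}^3\beta_i(z)\Big(\frac1{50}\max\{\langle b_i,z\rangle,0\}+2\min\{\langle b_i,z\rangle,0\}\Big).$$
Let $|z|=1$. The largest of the numbers $\langle b_i,z\rangle$ is at least $1/2$. The negative ones have sum at least $-1$, and the corresponding $\beta_i(z)$ are at most $2$. Therefore
$$\Gamma(z)\ge\frac{1+(3/2)^{16}}{100}-4>\frac52.$$
Since $\Gamma$ is continuous and $|z_n|\to1$, we conclude that $\alpha_{n+1}-\alpha_n\ge10\varepsilon\chi_n/\tau_n$ for large $n$. These lower bounds have a divergent sum, which proves the claim.

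The increments of $\alpha_n$ tend to zero, so every point of the unit circle is a cluster point of $\{z_n\}$. Also $\|u_n^i\|^2\le s_n^i\to0$ for $i=1,2,3$, and the constants $u_n^4,u_n^5$ are affine functions of $z_n$. The theorem follows. □

**Remark 4.1** Theorem 4.1 has the following consequences and limits.

(i) Multiplying $\Phi$ by a positive constant rescales the steps. Thus any step sizes with $0\le\gamma_n\le\chi_n$ and $0<\inf_n\chi_n\le\sup_n\chi_n<\infty$ fail on some polynomial problem.

(ii) If the controls are restricted to be piecewise constant on a fixed mesh, then $J$ is a polynomial on a box. Gradient projection with non-vanishing steps below a mesh-independent bound then converges by [11]. So convergence on every mesh does not imply convergence in function space, even for polynomial data.

(iii) Example 4.1 satisfies (C1)–(C3), so Algorithm 3.1 converges on it from every admissible starting control.

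(iv) The theorem concerns the scheme (1.1). It makes no assertion about the algorithm of [2], whose pseudomonotonicity hypothesis is not imposed here.

**Example 4.2** Let $T=1$, $\dot x=u-1/2$, $x(0)=0$, and consider the running cost $J(u)=\frac12\int_0^1x^2\,\mathrm dt$. Then $(Au)(t)=\int_t^1x$. For $u_k(t)=\frac12(1+\cos2\pi kt)$, we have
$$J(u_k)=\frac1{64\pi^2k^2},\qquad R(u_k)\le\|Au_k\|_\infty\le\frac1{4\pi^2k^2}.$$
Hence (3.6) fails at $c=0$ for every $\theta<1$. A running cost can be written as an additional state, so Theorem 3.1 does not extend to arbitrary polynomial control-affine systems either.

## 5 Conclusions

We considered box-constrained control problems with an analytic terminal cost, for linear time-invariant systems and for decoupled analytic single-input systems in controller form with bounded trajectories. On this class, analyticity can replace generalized monotonicity, but the outcome depends on the geometry of the method. A Łojasiewicz inequality always holds in the $L^1$ geometry, and the thresholded projection algorithm converges strongly to an extremal. The gradient projection and extragradient methods, which are based on $L^2$, can cycle forever even when the dynamics are linear and the cost is a polynomial.
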